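# Curvature as friction: when projected momentum converges without damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schotthöfer, Klein and Kusch base momentum-based low-rank training on a heavy ball flow whose momentum is projected onto the tangent space but never transported. We ask whether this flow needs its friction term. The answer is governed by the geometry of the constraint manifold. A parallel normal field with positive definite shape operator makes the kinetic energy integrable for every loss, and in dimension at least three the shortest such field gives the optimal constant. On minimal submanifolds, almost no trajectory converges. On non-minimal submanifolds of dimension at least three with no semidefinite parallel normal field, some loss has a robust attracting limit cycle. All three regimes occur for matrices of fixed rank, depending on how they are normalized. We also show that the normalized low-rank heavy ball method with momentum coefficient one drives the projected gradient to zero for every learning rate, with bounds independent of the singular values.

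## 1 Introduction

Factorized layers reduce the cost of training by restricting a weight matrix to the manifold $\mathcal M_r$ of $m\times n$ matrices of rank $r$. Dynamical low-rank training [15] moves on this manifold using the tangent projector $P(W)$ of Koch and Lubich [7]. To include momentum, Schotthöfer, Klein and Kusch [14] proposed the flow

$$\dot W=P(W)\mathcal V,\qquad \dot{\mathcal V}+\gamma\mathcal V=-P(W)\nabla\mathcal L(W).\tag{1}$$

Their convergence argument uses that the energy $\mathcal L+\frac12\|\mathcal V\|^2$ decreases at rate $\gamma\|\mathcal V\|^2$. For $\gamma=0$ the energy is conserved. The Euclidean and Riemannian heavy balls are then Hamiltonian, and their bounded trajectories typically oscillate forever.

Conservation of energy does not by itself exclude convergence, as is known from nonholonomic mechanics [18]. In optimization, De Luca and Silverstein [4] slow down a frictionless particle by changing its Hamiltonian. The closest work to ours is the friction-adaptive descent of Karoni, Leimkuhler and Stoltz [6], who add a friction variable driven by the kinetic energy and observe that it can replace $\gamma$. Rajpal and Leimkuhler [12] prove convergence of such systems at $\gamma=0$ for strongly convex losses. In these methods the mechanism is put in by design.

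We show that Eq. (1) already contains such a mechanism, supplied by the curvature of the constraint, and we determine when it works. To our knowledge this has not been studied. Call a nonzero normal vector field a *brake* if it is parallel and its shape operator is positive semidefinite. For $\gamma=0$ we find three regimes, with no convexity assumption on the loss.

| Geometry | Behavior without friction | Low-rank example |
|---|---|---|
| A uniformly definite brake exists | Integrable kinetic energy for every loss (Theorems 1, 2) | $\mathcal M_r$ with $\operatorname{tr}(WW^\top)=1$ |
| Zero mean curvature | Almost no trajectory converges, for every loss (Theorem 3) | $\mathcal M_r$ |
| No brake, mean curvature not identically zero | Attracting limit cycles for an open set of losses (Theorem 4) | $\mathcal M_r$ with $\operatorname{tr}(WCW^\top)=1$, $C$ not scalar |

The first regime also has a discrete counterpart. After a normalization, the fixed-rank heavy ball method of [14] needs neither friction nor a tuned learning rate (Theorems 5 and 6). The stochastic guarantee for dynamical low-rank training in [9] assumes Robbins–Monro learning rates and summable truncation errors. We need neither assumption and obtain explicit rates.

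Section 2 derives the friction hidden in Eq. (1) and explains the three regimes. Section 3 treats the discrete method, and Section 4 its stochastic version. All theorems are stated and proved in Appendix B.

## 2 Projected momentum without friction

Let $\mathcal M\subset\mathbb R^N$ be a smooth connected submanifold of dimension $d\ge1$. After passing to its affine hull, we assume that it lies in no affine hyperplane. Losses are smooth and nonnegative on $\mathbb R^N$, and $g=P\nabla\mathcal L$. **From now on $\gamma=0$.** The quantity

$$R^2=2\mathcal L(W)+\|\mathcal V\|^2$$

is then constant along solutions, so $\|\mathcal V\|\le R$.

Let $B(v,w)=-(I-P)D_vw$ be the second fundamental form, signed so that $B(v,v)=\|v\|^2W$ on the unit sphere. For a normal vector $q$, the shape operator $\Gamma_q$ is defined by $\langle\Gamma_qv,w\rangle=\langle q,B(v,w)\rangle$. The trace $h$ of $B$ is the mean curvature vector, and $\mathcal M$ is *minimal* if $h\equiv0$.

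Split the momentum as $\mathcal V=v+q$, where $v=\dot W$ is tangent and $q$ is normal. Write $\nabla_t$ and $\nabla_t^\perp$ for the tangent and normal parts of the time derivative. Since $\dot v=\nabla_tv-B(v,v)$ and $\dot q=\Gamma_qv+\nabla_t^\perp q$, Eq. (1) becomes

$$\nabla_tv=-g-\Gamma_qv,\qquad \nabla_t^\perp q=B(v,v).\tag{2}$$

Thus motion along a curved constraint feeds the normal momentum, which acts back as a friction tensor $\Gamma_q$. This friction can have either sign.

On the unit sphere, $q=\xi W$ and Eq. (2) reads $\nabla_tv=-g-\xi v$, $\dot\xi=\|v\|^2$. These are the zero-temperature Nosé–Hoover equations considered in [6].

In general, the role of the radial direction is played by a brake, that is, a normal field $\nu\neq0$ with $\nabla^\perp\nu=0$ and $\Gamma_\nu\succeq0$. A brake has constant length. We define the *damping radius*

$$\rho(\mathcal M)=\inf\{\|\nu\|:\ \nu\text{ is a brake with }\Gamma_\nu\succeq I\},\qquad\inf\emptyset=\infty .$$

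Every submanifold of a sphere has finite damping radius, because the radial field is a brake. This includes the Stiefel manifolds on which the bases $U$ and $V$ live. Compact hypersurfaces with positive principal curvatures are further examples.

If $\rho<\infty$, every solution satisfies

$$\int_0^T\|\dot W\|^2\,dt\le\rho(\mathcal M)\,\big(R+\|\mathcal V(0)\|\big).\tag{3}$$

On compact manifolds the velocity and the gradient then tend to zero. For Morse losses, almost every trajectory converges to a local minimizer (Theorem 1).

This criterion is exact. For $d\ge3$ the constant in Eq. (3) cannot be improved on any manifold, and no constant works if $\rho=\infty$ (Theorem 2).

Without a brake, convergence itself fails. On a minimal submanifold the flow preserves volume, and bounded trajectories are almost surely recurrent (Theorem 3). On every other manifold with $d\geq3$ and no brake, there is a loss for which an open set of trajectories is attracted to periodic orbits. This set includes trajectories that start with zero momentum (Theorem 4).

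For low-rank training, let $C\succ0$ and consider

$$\mathcal M_r^C=\{W\in\mathcal M_r:\ \operatorname{tr}(WCW^\top)=1\}.$$

The choice $C=I$ normalizes the weights. If $C$ is the covariance of the layer input, the constraint normalizes the total output variance. Corollary 1 shows that $\mathcal M_r^I$, $\mathcal M_r$ and $\mathcal M_r^C$ with non-scalar $C$ belong to the three different regimes. In the last case the ellipsoid $\operatorname{tr}(WCW^\top)=1$ alone has a definite brake, and it is the rank constraint that destroys it.

## 3 A frictionless low-rank heavy ball method

We take Algorithm 1 of [14] with fixed rank and $\gamma=0$, and restrict it to matrices of unit Frobenius norm. The gradient is replaced by

$$G(W)=\nabla\mathcal L(W)-\langle\nabla\mathcal L(W),W\rangle W.$$

> **Algorithm 1.** One iteration without friction.
>
> *Input:* orthonormal $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$; coefficients $S,S_{\mathcal V}\in\mathbb R^{r\times r}$ with $\|S\|=1$; learning rate $\lambda>0$. Initially $S_{\mathcal V}=0$.
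>
> 1. $G\gets G(USV^\top)$.
> 2. $\widehat U\gets\operatorname{ortho}(U,GV)$ and $\widehat V\gets\operatorname{ortho}(V,G^\top U)$.
> 3. $\widehat S_{\mathcal V}\gets\widehat U^\top(US_{\mathcal V}V^\top-\lambda G)\widehat V$ and $\widehat S\gets\widehat U^\top USV^\top\widehat V+\lambda\widehat S_{\mathcal V}$.
> 4. $USV^\top\gets$ rank-$r$ truncated SVD of $\widehat U\widehat S\widehat V^\top$, and $S_{\mathcal V}\gets U^\top\widehat U\widehat S_{\mathcal V}\widehat V^\top V$.
> 5. $S\gets S/\|S\|$.

Our only assumption is that, for all unit matrices $W$ and $Z$,

$$\mathcal L(Z)\le\mathcal L(W)+\langle G(W),Z-W\rangle+\tfrac\ell2\|Z-W\|^2.\tag{4}$$

This holds with $\ell=\max\|\nabla\mathcal L\|+\max\|\nabla^2\mathcal L\|$, where the maxima are taken over the unit ball. Let $P_k$ be the tangent projector formed from the bases of the $k$-th iterate $W_k$. Theorem 5 shows that for every $\lambda>0$,

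$$\sum_{k\ge0}\|P_kG(W_k)\|^2\le2\,(4\ell+9\lambda^{-2})^2.\tag{5}$$

No singular value or truncation tolerance enters this bound.

Step 4 discards part of the momentum, but this does not replace the normalization. Consider the unnormalized method with $\mathcal L=\frac12\|W-W^\star\|^2$ and $\lambda<2$, started near $W^\star\in\mathcal M_r$ with the bases of $W^\star$. Then nothing is discarded, and the iteration is an undamped linear oscillator.

## 4 A frictionless stochastic method

With gradient noise, truncation can introduce a bias. We avoid it by augmenting only one basis. A fair coin decides whether Step 2 keeps $\widehat V=V$ or $\widehat U=U$, and the truncation is then exact. A random choice between the two factors is also used in [16].

In Step 1 we use an estimate of $G(W_k)$ that is orthogonal to $W_k$. Conditionally on the past and the coin, it is assumed unbiased with variance at most $\sigma^2$. Theorem 6 gives, for every constant learning rate,

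$$\frac1K\sum_{k<K}\mathbb E\|P_kG(W_k)\|^2\le\frac{12\,\ell\sigma}{\sqrt K}+O\Big(\frac{\log K}K\Big).$$

The leading term does not depend on $\lambda$, and the rate improves to $O(1/K)$ when $\sigma=0$.

The radial momentum grows with the accumulated gradients and reduces the effective step. This parallels the automatic rate tuning of Wu, Ward and Bottou [17] and Arora, Li and Lyu [1], where the weight norm plays that role. The analysis in [1] covers several layers, without momentum or rank constraint, and has a logarithm in its leading stochastic term.

### Computational and memory cost

The optimizer state consists of $r^2$ numbers, and no second moment is stored. The gradient enters only through $GV$, $G^\top U$ and $\widehat U^\top G\widehat V$. The cost per iteration therefore has the same order as in [14].

## 5 Conclusion

Whether projected momentum needs friction is a property of the constraint manifold. The damping radius measures this property exactly, and normalization moves the low-rank manifold between the three regimes.

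Some limits should be stated.

- For manifolds that have a brake but infinite damping radius, we prove that no bound of the form (3) holds, but we do not decide qualitative convergence.
- For $r\ge2$ the manifold $\mathcal M_r^I$ is not compact, so the continuous bounds apply as long as the solution keeps rank $r$. The discrete bounds have no such restriction.
- We use the stationarity measure of [14]. At rank-deficient limits it is weaker than stationarity on the bounded-rank variety [11].
- The discrete results concern a single weight matrix, and we report no experiments.

## A Notation

| Symbol | Meaning |
|---|---|
| $v,\ q$ | Tangent and normal parts of the momentum $\mathcal V$ |
| $R^2$ | Twice the conserved energy |
| $B,\ \Gamma_q,\ h$ | Second fundamental form, shape operator, mean curvature vector |
| $\mathcal N_W$ | Normal space at $W$ |
| $\tau$ | Parallel transport in the normal bundle, an isometry |
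| $Q_kZ$ | $U_kU_k^\top ZV_kV_k^\top$ |
| $P_kZ$ | $U_kU_k^\top Z+ZV_kV_k^\top-Q_kZ$ |

Weight matrices carry the Frobenius norm and linear maps the operator norm. "Almost every" refers to the product volume on $\mathcal M\times\mathbb R^N$.

## B Numerical analysis

**Theorem 1 (Convergence without friction).** *Let $\rho=\rho(\mathcal M)<\infty$.*

*(a) Every solution on $[0,T]$ satisfies Eq. (3). If $\|\nabla\mathcal L\|\le L_1$ and $\|\nabla^2\mathcal L\|\le L_2$ on $\mathcal M$, then*

$$\frac1T\int_0^T\|g\|^2dt\le\frac{2L_1R}T+L_2R\sqrt{\frac{2\rho R}T}.$$

*(b) If $\mathcal M$ is compact, then $\int_0^\infty\|g\|^2dt<\infty$, $\dot W\to0$ and $g\to0$.*

*(c) If in addition $\mathcal L|_{\mathcal M}$ is a Morse function, then $W(t)$ converges to a critical point. For almost every initial state this point is a local minimizer.*

*Proof.* (a) Let $\nu$ be a brake with $\Gamma_\nu\succeq I$. Since $\dot{\mathcal V}$ is tangent and $\dot\nu=\Gamma_\nu v$,

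$$\frac d{dt}\langle\nu,\mathcal V\rangle=\langle\Gamma_\nu v,v\rangle\ge\|v\|^2.$$

Integration gives Eq. (3). For the second bound, integrate

$$\frac d{dt}\langle\nabla\mathcal L,\mathcal V\rangle=\langle\nabla^2\mathcal L\,v,\mathcal V\rangle-\|g\|^2$$

and use $\int_0^T\|v\|\,dt\le\sqrt{2\rho RT}$.

(b) Energy levels are compact, so solutions are global. By Eq. (2), for a constant $c$ depending on the energy level,

$$\frac d{dt}\langle g,v\rangle=\langle\operatorname{Hess}\mathcal L\,v,v\rangle-\|g\|^2-\langle g,\Gamma_qv\rangle\le c\|v\|^2-\tfrac12\|g\|^2.$$

Hence $\|g\|^2$ is integrable. Both $\|g\|^2$ and $\|v\|^2$ have bounded derivatives, so both tend to zero.

(c) The limit set of $W$ is connected and consists of critical points, so it is a single point $W^\star$. Near this point, $\|W-W^\star\|\le c\|g\|$.

Choose a local orthonormal normal frame whose covariant derivative vanishes at $W^\star$. By Eq. (2), the components of $q$ have derivative $O(\|v\|^2+\|W-W^\star\|\,\|v\|)$, which is integrable. Thus the state converges to an equilibrium $(W^\star,q^\star)$.

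The linearization there contains the closed subsystem $\ddot y+\Gamma_{q^\star}\dot y+\operatorname{Hess}\mathcal L\,y=0$. Suppose the Hessian has a negative eigenvalue. The symmetric matrix $\zeta^2I+\zeta\Gamma_{q^\star}+\operatorname{Hess}\mathcal L$ has a negative eigenvalue at $\zeta=0$ and is positive definite for large $\zeta$. It is therefore singular for some $\zeta>0$, which is an eigenvalue of the linearization.

For a $C^1$ map with everywhere invertible derivative, the points converging to a fixed point with an eigenvalue of modulus greater than one form a null set [10, Theorem 2]. Apply this to the time-one map. ∎

The converse results construct a motion first and a loss afterwards. A *route* is a piecewise smooth curve $x:[0,T]\to\mathcal M$ with nonvanishing one-sided velocities, together with a continuous normal field $q$ satisfying $\nabla_t^\perp q=B(\dot x,\dot x)$.

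**Lemma 1 (Prescribed motion).** *Let $(x,q)$ be a smooth route that is either an embedded arc, or periodic with $x$ an embedded circle. Put $\mathcal V=\dot x+q$ and let $R>\max\|\mathcal V\|$. Then $(x,\mathcal V)$ solves Eq. (1) for some loss, with this value of $R$.*

*Proof.* The equation for $q$ says that $\dot{\mathcal V}$ is tangent. On a tubular neighborhood of the curve in $\mathbb R^N$, slightly prolonged in the case of an arc, set

$$\mathcal L(x(t)+y)=\tfrac12\big(R^2-\|\mathcal V(t)\|^2\big)-\langle\dot{\mathcal V}(t),y\rangle,\qquad y\perp\dot x(t).\tag{6}$$

Along the curve, $\frac d{dt}\mathcal L=-\langle\dot{\mathcal V},\mathcal V\rangle=-\langle\dot{\mathcal V},\dot x\rangle$. Hence $\nabla\mathcal L(x(t))=-\dot{\mathcal V}(t)$. The function is positive near the curve, and a cutoff extends it to a loss. ∎

We combine this lemma with a standard *smoothing*. If $d\ge3$, the curve of any route is a uniform limit of smooth embedded arcs with the same initial point. If the curve is closed, embedded circles may be used instead. The velocities converge almost everywhere and are bounded by $\max\|\dot x\|+1$. To see this, mollify, project onto $\mathcal M$, and use that embeddings of compact one-manifolds are $C^1$-dense when $d\geq3$ [5, Chapter 2]. Solutions of the linear differential equations along these curves then converge uniformly, because their coefficients converge in $L^1$.

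Fix $W\in\mathcal M$. Let $\mathcal A\subset\mathcal N_W$ be the set of all vectors $\tau^{-1}B(e,e)$, where $\tau$ is the transport along a path from $W$ and $e$ is a unit tangent vector at its end. This set is invariant under the normal holonomy group, that is, under transport around loops at $W$. A vector fixed by this group extends to a parallel normal field $\nu$. Its inner products with the elements of $\mathcal A$ are exactly the values $\langle\Gamma_\nu e,e\rangle$.

For a piecewise smooth unit speed curve $c$ starting at $W$, put $b(s)=\tau_s^{-1}B(c'(s),c'(s))$. If a route follows $c$ with speed $u(s)>0$, then

$$\tau^{-1}q(T)-q(0)=\int u\,b\,ds,\qquad\int\|\dot x\|^2dt=\int u\,ds.\tag{7}$$

We call the first integral the *increment*. We call $c$ *rich* if $0$ is an interior point of the convex hull of the values of $b$ at smooth points.

**Lemma 2 (Available increments).**

*(a) Any finitely many elements of $\mathcal A$ are values of $b$ at smooth points of a closed curve with trivial transport.*

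*(b) If $\mathcal M$ has no brake, there is a rich closed curve with trivial transport at every point.*

*(c) On a rich curve, every increment can be obtained by adding nonnegative smooth bumps to a given speed.*

*Proof.* (a) For each element, follow its path, move a short distance back and forth along the geodesic with direction $e$, and retrace the path.

(b) By (a), it suffices to show $0\in\operatorname{int}\operatorname{conv}\mathcal A$. Otherwise some $y\ne0$ satisfies $\langle y,a\rangle\ge0$ for all $a\in\mathcal A$.

At least one of these products is positive. If all vanished, the transport of $y$ along any curve would satisfy $\dot y=\Gamma_y\dot x=0$. Then $y$ would be normal everywhere, and $\mathcal M$ would lie in a hyperplane.

Now average $y$ over the closure of the holonomy group. The average is invariant, is nonnegative on $\mathcal A$, and is positive on some element of $\mathcal A$. It therefore extends to a brake, a contradiction.

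(c) Choose finitely many values of $b$ whose convex hull has $0$ in its interior. For narrow bumps $\phi_j$ of integral one at these points, the vectors $\int\phi_jb\,ds$ have the same property. Their nonnegative combinations fill $\mathcal N_W$. ∎

**Theorem 2 (Sharpness).** *Let $d\ge3$. If Eq. (3) holds for all losses and solutions with a finite constant $\kappa$ in place of $\rho(\mathcal M)$, then $\rho(\mathcal M)\le\kappa$.*

*Proof.* Let $a^\star$ be the point of least norm in the closed convex hull of $\mathcal A$, and let $\varepsilon>0$. By Lemma 2(a), there are a closed curve with trivial transport and a speed $u>0$, concentrated near finitely many points, such that

$$\int u\,ds=1,\qquad\Big\|\int u\,b\,ds\Big\|\le\|a^\star\|+\varepsilon .$$

Run through this curve $k$ times, starting from $q=0$. By Eq. (7),

$$\int\|\dot x\|^2dt=k,\qquad \|\mathcal V(0)\|=O(1),\qquad\max\|\mathcal V\|\le k(\|a^\star\|+\varepsilon)+O(1),$$

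where the $O(1)$ terms do not depend on $k$. Smooth the curve to an embedded arc and apply Lemma 1. The assumed inequality gives

$$k-1\le\kappa\,k(\|a^\star\|+\varepsilon)+O(1).$$

Letting $k\to\infty$ and then $\varepsilon\to0$ yields $\kappa\|a^\star\|\ge1$.

The point $a^\star$ is unique, hence fixed by the holonomy group. It satisfies $\langle a^\star,a\rangle\ge\|a^\star\|^2$ on $\mathcal A$. Thus $a^\star/\|a^\star\|^2$ extends to a brake with $\Gamma_\nu\succeq I$ and length $1/\|a^\star\|\le\kappa$. ∎

**Theorem 3 (Recurrence).** *The flow preserves volume if and only if $\mathcal M$ is minimal. Suppose that $\mathcal M$ is minimal and that its bounded subsets have finite volume. Then, for every loss, almost every initial state with a bounded global forward solution is recurrent. The initial states for which $W(t)$ converges as $t\to\infty$ form a null set.*

*Proof.* For fixed $\mathcal V$, the tangent field $W\mapsto P(W)\mathcal V=\mathcal V-q$ has covariant derivative $-\Gamma_q$. The equation for $\mathcal V$ has a right-hand side independent of $\mathcal V$. The divergence of the flow is therefore $-\operatorname{tr}\Gamma_q=-\langle h,\mathcal V\rangle$, which proves the first claim.

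Consider the states whose solution exists for all $t\ge0$ and stays in the ball of radius $j$. They form a set of finite volume, which the time-one map sends injectively into itself. Poincaré's recurrence theorem applies for each $j\in\mathbb N$.

A recurrent solution returns arbitrarily close to each of its states at arbitrarily late times. If $W(t)$ also converges, it must be constant. This requires $P(W(0))\mathcal V(0)=0$, which defines a null set. ∎

**Theorem 4 (Attracting limit cycles).** *Let $d\ge3$, and suppose that $\mathcal M$ is not minimal and has no brake. Then there are a loss and an open set of initial states, containing states with $\mathcal V(0)=0$, from which every solution converges to a nonconstant periodic orbit. This remains true for all sufficiently $C^2$-close losses.*

The proof designs a closed route and confines the motion to it by a steep valley. The out-and-back loop in Step 1 is in the spirit of Coron's return method [3], and confinement by a stiff potential goes back to [13].

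*Proof.* For a route, put $e=\dot x/\|\dot x\|$ and $a=B(e,e)$. Define its *data* $(\Psi,\Theta)$ as follows: $\Psi:\mathcal N_{x(0)}\to\mathcal N_{x(T)}$ is the solution operator of the linear equation below, and $\Theta$ is the integral:

$$\nabla_t^\perp z=-\langle q,z\rangle\,a,\qquad\qquad\Theta=\int_0^T\langle q,h-a\rangle\,dt.\tag{8}$$

The map $\Psi$ will govern perturbations of $q$. The number $\Theta$ is the total friction transverse to the curve.

Direct substitution gives three rules.

- Under concatenation, the maps $\Psi$ compose and the numbers $\Theta$ add.
- For $\theta>0$, the rescaled route $(x(\theta t),\theta q(\theta t))$ has the same data.
- The reversed route $(x(T-t),-q(T-t))$ has data $(\Psi^{-1},-\Theta)$.

Call a pair *attainable* between two given endpoints $(W,q)$ and $(W',q')$ if it is a limit of data of routes with exactly these endpoints. Attainable pairs are closed under concatenation and limits.

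*Step 1: Three attainable moves.*

(i) *The pair $(I,0)$ is attainable from $(W,q)$ to $(W,q')$, for all $q,q'\in\mathcal N_W$.*

By Lemma 2, take a rich closed curve at $W$ with trivial transport and a speed with zero increment. Start at $q=0$, run this route, and then run its reversal. The resulting *neutral loop* has data $(I,0)$.

Choose $\phi\ge0$ with $\int\phi\,b\,ds=q'-q$. Start instead at $\varepsilon q$, and add $\varepsilon\phi$ to the speed on the first half. This route ends at $\varepsilon q'$, and its data tend to $(I,0)$ as $\varepsilon\to0$. Rescale it with $\theta=1/\varepsilon$.

(ii) *For a path from $W$ to $W'$ with transport $\tau$, the pair $(\tau,0)$ is attainable from $(W,0)$ to $(W',0)$.*

Cut the path into $k$ equal pieces. Run each at unit speed from $q=0$, and use (i) to reset $q$ afterwards. On each piece $\|q\|=O(1/k)$, so its data differ from its transport and from $0$ by $O(1/k^2)$. Let $k\to\infty$.

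(iii) *For $q\in\mathcal N_W$, a unit tangent vector $e$, $a=B(e,e)$ and $T>0$, the pair $\big(\exp(-Taq^\top),\,T\langle q,h-a\rangle\big)$ is attainable from $(W,0)$ to itself.*

Use (i) to set the normal momentum to $q$. Move at speed $\varepsilon$ along the geodesic with direction $e$ for time $T/2$, and return. Reset to $0$, and let $\varepsilon\to0$.

*Step 2: An embedded periodic route with $\|\Psi\|<1$ and $\Theta>0$.*

Choose the base point $W$ with $h(W)\ne0$. Moves (ii) and (iii), with $q=B(e,e)$, show that $\exp(-aa^\top)$ is attainable for each $a\in\mathcal A$, with some value of $\Theta$. This map fixes $a^\perp$ and strictly shortens every other vector. Since $\mathcal A$ spans $\mathcal N_W$, the product $\Psi_1$ of these maps over a basis in $\mathcal A$ has norm less than one.

The quadratic form $e\mapsto\langle h,B(e,e)\rangle$ at $W$ has trace $\|h\|^2$. Hence $\langle h,a\rangle=\|h\|^2/d$ for some unit vector $e$. For this $e$ and $q=h$, move (iii) has data

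$$\Psi_2=I-\frac{1-\exp(-T\langle h,a\rangle)}{\langle h,a\rangle}\,ah^\top,\qquad\Theta_2=T\,\frac{d-1}d\,\|h\|^2 .$$

The norm of $\Psi_2$ is bounded uniformly in $T$. First choose $k$ so that $\|\Psi_2\Psi_1^k\|<\frac12$ for all $T$. Then choose $T$ so large that the total $\Theta$ is positive. We obtain an actual route from $(W,0)$ to itself with $\|\Psi\|<1$ and $\Theta>0$.

Append a neutral loop, so that the curve is rich. Traverse the result twice, so that it preserves the orientations of the tangent and normal bundles. Now smooth it to an embedded circle. The data and the final value of $q$ change arbitrarily little.

The increments produced by the bumps of Lemma 2(c) span $\mathcal N_W$, and they too change arbitrarily little. A small correction of the speed therefore restores $q(T)=0$. The route is now smooth and periodic, and both strict inequalities still hold. By Lemma 1 it is a periodic solution for some loss $\mathcal L_0$.

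*Step 3: Making the orbit attracting.*

Let $s\in[0,s_0]$ be arc length on the circle and $u(s)$ the speed. Choose a periodic orthonormal frame $e_1,\dots,e_{d-1}$ of the tangent directions orthogonal to $e$. The symmetric matrix with entries $\int\langle\Gamma_qe_i,e_j\rangle dt$ has trace $\Theta$. After a constant rotation of the frame, its diagonal entries are equal:

$$\int\langle\Gamma_qe_j,e_j\rangle\,dt=\frac\Theta{d-1}>0\quad\text{for all }j.\tag{9}$$

Use the coordinates $(s,y)\mapsto\exp_{x(s)}(\sum_jy_je_j)$ near the circle. With a cutoff and a nonnegative extension to $\mathbb R^N$, set

$$\mathcal L_\omega=\mathcal L_0+\tfrac12\,\omega^2u(s)^2\sum_jj^2y_j^2 .$$

The periodic solution is unchanged.

Fix its energy level and take $s$ as the independent variable. The state consists of $y$, the slopes $w=dy/ds$, and the components of $q$ in a periodic orthonormal normal frame. The speed is determined by $\|v\|^2=R^2-2\mathcal L_\omega-\|q\|^2$. Writing $z$ for the perturbation of $q$, the linearization has the form

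$$y'=w,\qquad w'=-\omega^2\operatorname{diag}(j^2)\,y+A_{wy}y+A_{ww}w+A_{wz}z,\qquad z'=A_{zy}y+A_{zw}w+A_{zz}z.$$

The periodic matrices $A_{\cdot\cdot}(s)$ do not depend on $\omega$, because the added potential is quadratic in $y$. We need two of these blocks.

At $y=w=0$, Eq. (2) reads $\nabla_s^\perp q=\|v\|\,a$. The variation of $\|v\|$ in direction $z$ is $-\langle q,z\rangle/u$. Since $ds=u\,dt$, the system $z'=A_{zz}z$ is the equation in (8), and its monodromy is $\Psi$.

For the diagonal of $A_{ww}$, use $w_j'=(\ddot y_j-w_j\ddot s)/\dot s^2$. At $y=0$ we have $v=\dot s(e+\sum_iw_ie_i)$, and $\dot s$ depends on $w$ only to second order. The Christoffel term linear in $w_j$ has coefficient $2\langle\nabla_se_j,e_j\rangle=0$. Therefore

$$\alpha_j:=(A_{ww})_{jj}=-\frac{\langle\Gamma_qe_j,e_j\rangle}u-\frac{u'}u,\qquad\int_0^{s_0}\alpha_j\,ds=-\frac\Theta{d-1},$$

where the integral follows from Eq. (9).

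In the variables $X=((\omega jy_j,w_j)_j,z)$, the system becomes

$$X'=\big(\omega J+A(s)+O(1/\omega)\big)X.$$

Here $J$ generates the rotation with frequency $j$ in the $j$-th plane and vanishes on $z$. The diagonal blocks of $A$ are $\operatorname{diag}(0,\alpha_j)$ and $A_{zz}$.

The variable $\exp(-\omega Js)X$ satisfies a linear system whose coefficients are bounded uniformly in $\omega$. The frequencies $0,1,\dots,d-1$ are distinct. By the Riemann–Lebesgue lemma, these coefficients converge weakly to the block diagonal matrix with blocks $\frac12\alpha_jI_2$ and $A_{zz}$. The fundamental solutions then converge uniformly, by the Arzelà–Ascoli theorem and uniqueness for the limit equation.

Let $\omega\to\infty$ through multiples of $2\pi/s_0$, so that $\exp(\omega Js_0)=I$. The monodromy in the variables $X$ converges to

$$\operatorname{diag}\Big(\exp\big(-\tfrac{\Theta}{2(d-1)}\big)\,I_{2(d-1)},\ \Psi\Big),$$

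which has norm less than one. For large $\omega$, the orbit is thus hyperbolic and attracting within its energy level.

*Step 4: Starting from rest.*

Take a solution in this energy level that converges to the orbit, has $\dot W\ne0$ for $t\ge0$, and starts off the circle. Let $t_1\geq0$ be the last time at which its distance from the circle is maximal. The closure $\mathcal K$ of $W([t_1,\infty))$ is the union of an immersed curve and the circle, and it passes through $W(t_1)$ only once. Hence, for small $\delta$, the arc $W([t_1-\delta,t_1))$ is embedded and misses $\mathcal K$.

Prolong this arc smoothly backwards by a rich arc. Richness is preserved by smoothing and by $C^1$-small perturbations. Since $d\ge3$, general position lets us keep the whole arc embedded and disjoint from $\mathcal K$.

Run along it with $q(0)=0$ and arc length $s=t^2$ near the start, matching the speed of the given solution at the junction. By Lemma 2(c), we can match $q$ as well. Near $t=0$ the momentum is an odd smooth function of $t$, so $\|\mathcal V\|^2$ and $\dot{\mathcal V}$ are smooth functions of $s=t^2$.

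Eq. (6), with the same $R$, therefore defines a smooth function near the new arc. On the overlap it has the same value and the same projected gradient as $\mathcal L_\omega$. Glue the two by a cutoff supported away from $\mathcal K$, and add a constant to make the result nonnegative. For this loss, a solution with $\mathcal V(0)=0$ converges to the orbit.

A hyperbolic attracting orbit persists under small changes of the energy and $C^2$-small changes of the loss, and it attracts a uniform neighborhood within its level. Continuous dependence on finite time intervals completes the proof. ∎

**Corollary 1 (Low-rank manifolds).** *Let $1\le r<\min(m,n)$, $(m,n)\neq(2,2)$ and $C\succ0$.*

*(a) $\rho(\mathcal M_r^I)\le1$, so the bounds of Theorem 1(a) hold independently of the singular values.*

*(b) $\mathcal M_r$ satisfies the hypotheses of Theorem 3.*

*(c) If $C$ is not a multiple of $I$, then $\mathcal M_r^C$ satisfies the hypotheses of Theorem 4.*

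*Proof.* These manifolds are connected and have dimension at least three. They are symmetric about $0$ and span $\mathbb R^{m\times n}$, so they lie in no affine hyperplane.

(a) Take $\nu=W$.

(b) Minimality is known [2, 8], and we recall the reason. At $W=USV^\top$, the normal space consists of the matrices $U_\perp ZV_\perp^\top$. Left multiplication by $2UU^\top-I$ is an isometry that preserves $\mathcal M_r$, fixes $W$, and negates this space. Hence $h=-h$. Bounded subsets have finite volume because $\mathcal M_r$ is semialgebraic.

(c) The normal space of $\mathcal M_r^C$ is the sum of the space in (b) and the line spanned by $WC$. The normal field $q=WC$ has $\langle\Gamma_qv,v\rangle=\langle vC,v\rangle>0$ for $v\neq0$, so the manifold is not minimal.

Suppose it has a brake. Its shape operator is nonzero somewhere, since otherwise it would be a constant normal vector. Averaging over the left action of $O(m)$ therefore gives an equivariant brake $\nu$. Invariance under the reflection in (b) forces $\nu=\alpha(W)\,WC$, and $\alpha$ vanishes nowhere because $\|\nu\|$ is constant.

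Differentiate in the tangent direction $\dot USV^\top$, where $U^\top\dot U=0$. Since $\nu$ is parallel, its derivative is tangent to $\mathcal M_r$. This gives

$$\alpha\,\dot USV^\top C\,(I-VV^\top)=0$$

for all such $\dot U$. Hence $C$ leaves the range of every $V$ invariant. Every line is an intersection of $r$-dimensional subspaces, so $C$ is scalar, a contradiction. ∎

We turn to Algorithm 1. Put

$$\mu=\lambda^2\ell,\qquad g_k=\lambda^2G(W_k),\qquad f_k=\lambda^2\Big(\mathcal L(W_k)-\min_{\|Z\|=1}\mathcal L(Z)\Big).$$

Eq. (4), applied at a minimizer on the sphere, gives $0\le f_k\le2\mu$.

Let $\widehat g_k=\lambda^2\widehat U\widehat U^\top G\widehat V\widehat V^\top$, where $G$ is the exact or estimated gradient used in iteration $k$. This matrix is orthogonal to $W_k$. With $\mathcal V_k=U_kS_{\mathcal V,k}V_k^\top$, the matrix to be truncated is $Y_k=W_k+\lambda\mathcal V_k-\widehat g_k$. Write its truncation as $H_{k+1}W_{k+1}$, and set $H_0=1$, $D_0=0$ and $D_{k+1}=W_{k+1}-W_k$.

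**Lemma 3 (Discrete friction).** *For both versions of the algorithm,*

$$Y_k=H_kW_k+Q_kD_k-\widehat g_k,\qquad H_{k+1}=H_k+\tfrac12\|D_k\|^2+\delta_k,\qquad\delta_k:=\langle Y_k,D_{k+1}\rangle\ge0.\tag{10}$$

*In particular $H_k\ge1$, so Step 5 is well defined.*

*Proof.* The first identity holds for $k=0$. Assume it for $k$. Since $\langle D_k,W_k\rangle=\frac12\|D_k\|^2$, we have $\langle Y_k,W_k\rangle=H_k+\frac12\|D_k\|^2>0$.

By the Eckart–Young theorem, $W_{k+1}$ maximizes $\langle Y_k,\cdot\rangle$ over unit matrices of rank at most $r$, with maximum $H_{k+1}$. This gives the other two claims. Finally, Step 4 yields

$$W_{k+1}+\lambda\mathcal V_{k+1}=W_{k+1}+Q_{k+1}(Y_k-W_k)=H_{k+1}W_{k+1}+Q_{k+1}D_{k+1},$$

which is the first identity for $k+1$. ∎

**Theorem 5 (Convergence for every learning rate).** *Under Eq. (4), Algorithm 1 with exact gradients satisfies Eq. (5) for every $\lambda>0$.*

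*Proof.* We first bound $H_k$. The augmented bases span the columns and rows of $D_{k+1}$, so Eq. (10) gives

$$\langle g_k,D_{k+1}\rangle=\langle\widehat g_k,D_{k+1}\rangle=-\tfrac12H_k\|D_{k+1}\|^2+\langle Q_kD_k,D_{k+1}\rangle-\delta_k .$$

By Eq. (4) and Young's inequality,

$$f_{k+1}-f_k\le\tfrac12\|D_k\|^2-\delta_k+\tfrac12(\mu+1-H_k)\|D_{k+1}\|^2.$$

Thus $\Phi_k=f_k+H_k+\|D_k\|^2$ satisfies

$$\Phi_{k+1}\le\Phi_k+\tfrac12(\mu+3-H_k)\|D_{k+1}\|^2.$$

If $H_k\ge\mu+3$, then $\Phi_{k+1}\le\Phi_k$. Otherwise, since all $\|D_j\|\le2$,

$$\Phi_{k+1}\le(2\mu+H_k+4)+2(\mu+3-H_k)\le4\mu+9.$$

As $\Phi_0\le2\mu+1$, we obtain $H_k\le\Phi_k\le4\mu+9$ for all $k$.

Next we show that the projected gradient makes $H_k$ grow. Let $E_k=Y_k-H_{k+1}W_{k+1}$. The matrix $Y_kV_kV_k^\top$ has rank at most $r$, and $\widehat g_kV_k=g_kV_k$ by Step 2. Hence

$$\|E_k\|^2\le\|\widehat g_k(I-V_kV_k^\top)\|^2=\|\widehat g_k\|^2-\|g_kV_k\|^2.$$

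The same bound holds with $\|U_k^\top g_k\|^2$ in place of $\|g_kV_k\|^2$. Moreover,

$$\|g_kV_k\|^2+\|U_k^\top g_k\|^2=\|P_kg_k\|^2+\|Q_kg_k\|^2.\tag{11}$$

Average the two bounds and expand $H_{k+1}^2=\|Y_k\|^2-\|E_k\|^2$. Using $H_k\geq1$, we find

$$\begin{aligned}H_{k+1}^2&\ge H_k^2+H_k\|D_k\|^2+\|Q_kD_k\|^2-2\langle Q_kg_k,Q_kD_k\rangle+\tfrac12\|P_kg_k\|^2+\tfrac12\|Q_kg_k\|^2\\&\ge H_k^2+\tfrac12\|P_kg_k\|^2+\tfrac12\|Q_kg_k-2Q_kD_k\|^2.\end{aligned}$$

Summation gives $\sum_k\|P_kg_k\|^2\le2(4\mu+9)^2$. Division by $\lambda^4$ proves Eq. (5). ∎

**Theorem 6 (Adaptation to noise).** *Under Eq. (4), the method of Section 4 satisfies, for all $\lambda>0$ and $K\ge1$,*

$$\frac1K\sum_{k<K}\mathbb E\|P_kG(W_k)\|^2\le\frac{12\ell\sigma}{\sqrt K}+\frac{144\ell^2+96\ell\lambda^{-2}+4\lambda^{-4}\log\big(8+12\lambda^2\ell+\lambda^2\sigma\sqrt K\big)}K .$$

*Proof.* Let $\Pi_k$ be the projector $Z\mapsto ZV_kV_k^\top$ or $Z\mapsto U_kU_k^\top Z$ selected by the coin. Then $\widehat g_k$ is $\lambda^2\Pi_k$ applied to the gradient estimate. It has conditional mean $\bar g_k=\Pi_kg_k$ and conditional variance at most $\lambda^4\sigma^2$.

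The matrix $Y_k$ lies in the range of $\Pi_k$ and so has rank at most $r$. Hence $Y_k=H_{k+1}W_{k+1}$ and $\delta_k=\frac12H_{k+1}\|D_{k+1}\|^2$. Eq. (10) gives

$$\sum_{k<K}\big(\tfrac12\|D_k\|^2+\delta_k\big)=H_K-1,\qquad\tfrac12\|D_{k+1}\|^2\le1-\frac{H_k}{H_{k+1}}\le\log\frac{H_{k+1}}{H_k}.\tag{12}$$

Since $\bar g_k\perp W_k$ and $\Pi_kD_{k+1}=D_{k+1}$, Eqs. (10) and (4) yield

$$\begin{aligned}\langle\bar g_k,\widehat g_k\rangle&=\langle\bar g_k,Q_kD_k\rangle-H_{k+1}\langle g_k,D_{k+1}\rangle\\&\le\tfrac12\|\bar g_k\|^2+\tfrac12\|D_k\|^2+H_{k+1}(f_k-f_{k+1})+\mu\delta_k.\end{aligned}$$

We sum by parts, as in the usual analysis of AdaGrad. Since $H_k$ is nondecreasing and $0\le f_k\le2\mu$,

$$\sum_{k<K}H_{k+1}(f_k-f_{k+1})\le2\mu H_K.$$

Put $\Sigma=\mathbb E\sum_{k<K}\|\bar g_k\|^2$ and $\Lambda=(\mathbb EH_K^2)^{1/2}$. Both are finite, because $H_{k+1}\le H_k+2+\|\widehat g_k\|$. Taking expectations and using Eq. (12) and Jensen's inequality gives

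$$\Sigma\le6\mu\Lambda+2\log\Lambda.\tag{13}$$

On the other hand,

$$H_{k+1}^2=H_k^2+H_k\|D_k\|^2+\|Q_kD_k-\widehat g_k\|^2.$$

The last term has conditional expectation at most $2\|D_k\|^2+2\|\bar g_k\|^2+\lambda^4\sigma^2$. By Eq. (12), $\sum_{k<K}(H_k+2)\|D_k\|^2\le4(H_K-1)$. Together with Eq. (13) and $\log\Lambda\le\Lambda$, this gives

$$\Lambda^2\le4\Lambda+2\Sigma+K\lambda^4\sigma^2\le(8+12\mu)\Lambda+K\lambda^4\sigma^2.$$

Thus $\Lambda\le8+12\mu+\lambda^2\sigma\sqrt K$.

Finally, averaging over the coin and using Eq. (11) shows that $\sum_{k<K}\mathbb E\|P_kg_k\|^2\le2\Sigma$. Insert the bound on $\Lambda$ into Eq. (13) and divide by $\lambda^4K$. ∎
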